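# ON THE SIZE OF THE ERROR IN THE GENERALIZED EULER EQUATION

Claude

*Autonomous unpublished manuscript*

**1. The generalized Euler equation for functions.** Let $X$ be an Asplund space and let $\varphi$ be a real function defined near $x\in X$. Its *lower* and *upper semidifferentials* at $x$ are
$$\partial^-\varphi(x)=\Big\{p\in X^*:\ \liminf_{y\to x}\frac{\varphi(y)-\varphi(x)-\langle p,y-x\rangle}{\|y-x\|}\ge 0\Big\},\qquad \partial^+\varphi(x)=-\partial^-(-\varphi)(x).$$

If $\varphi_1+\varphi_2$ has the minimum value zero at $x$, then the epigraph of $\varphi_1$ and the hypograph of $-\varphi_2$ form an extremal system of sets [10]. The functional form of the generalized Euler equation for this system is the fuzzy sum rule (see [1, 7, 12]). Under standard assumptions it gives elements $p_i\in\partial^-\varphi_i(x_i)$, at points close to $x$, with $\|p_1+p_2\|<\varepsilon$. These elements may tend to infinity as $\varepsilon\to0$.

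In [9, theorem 2] the equation for two sets is written with exactly opposite normals, whereas later accounts retain the error (see [2]). This suggests the following question: how small can the error be made if the $p_i$ have to stay in a ball of radius $R$?

We answer it for functions with a prescribed modulus of continuity. The error is bounded by the Legendre transform of the modulus (theorem 1). In $\mathbb R^n$, $n\ge5$, this bound is sharp up to constants for every modulus, even when $\varphi_2=-\varphi_1$ (theorem 2). As a consequence we find, for $n\ge5$, the exact relation between the growth of a Hamiltonian and the continuity of a solution under which a Hamilton–Jacobi equation determines its right-hand side (theorem 3).

By a *modulus* we mean a bounded, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\to+0$. A function $\varphi$ *has modulus* $\omega$ if $|\varphi(x)-\varphi(y)|\le\omega(\|x-y\|)$. It *belongs to* $C^\omega$ if it has modulus $M\omega$ for some $M>0$. Put
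$$\omega^*(R)=\sup_{r\ge0}\,[\omega(r)-Rr],\qquad R\ge0 .$$
This function is positive and nonincreasing, and it tends to zero at infinity. By concavity,
$$\omega(r)=\inf_{R\ge0}\,[Rr+\omega^*(R)].\tag{1}$$
For $\omega(r)=\min\{r,1\}^\alpha$, $0<\alpha<1$, and large $R$, the value $\omega^*(R)$ is a constant multiple of $R^{-\alpha/(1-\alpha)}$.

**Theorem 1.** *Let $X$ be an Asplund space and let $\varphi_1,\varphi_2$ be real functions on a closed ball $B_\rho(x)$. Suppose that $\varphi_1$ has modulus $\omega$, that $\varphi_2$ is lower semicontinuous, and that $\varphi_1+\varphi_2$ attains its minimum at $x$. Then for any $R>0$ there are interior points $x_i$ of the ball and elements $p_i\in\partial^-\varphi_i(x_i)$, $i=1,2$, such that*
$$\|p_1+p_2\|\le 3\omega^*(R)/\rho,\qquad \|p_i\|\le R+3\omega^*(R)/\rho .\tag{2}$$

The proof is the usual doubling of variables (cf. [1, 5]), and no novelty is claimed for it. We use the following form of the sum rule [7]. Let $F+G$ have a local minimum at a point $z$ of an Asplund space, where $F$ is lower semicontinuous and $G$ is Lipschitz. Then for any $\eta>0$ there are $a\in\partial^-F(z')$ and $b\in\partial^-G(z'')$, with $z',z''$ within $\eta$ of $z$, such that $\|a+b\|<\eta$.

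*Proof.* Give $X\times X$ the maximum norm and put
$$\Phi(y_1,y_2)=\varphi_1(y_1)+\varphi_2(y_2)+R\|y_1-y_2\|.$$
Since $\varphi_1(y_1)+R\|y_1-y_2\|\ge\varphi_1(y_2)-\omega^*(R)$, we have $\Phi\ge\Phi(x,x)-\omega^*(R)$. Put $k=2\omega^*(R)/\rho$. Ekeland's principle [6] gives a point $z$ within $\rho/2$ of $(x,x)$ which minimizes $\Phi+k\|\cdot-z\|$.

Apply the sum rule with $\eta=\min\{\rho/4,k/2\}$ to
$$F(y)=\varphi_1(y_1)+\varphi_2(y_2),\qquad G(y)=R\|y_1-y_2\|+k\|y-z\|.$$
Every subgradient of the convex function $G$ has the form $(e+b_1,-e+b_2)$, where $\|e\|\le R$ and $\|b_1\|+\|b_2\|\le k$. This yields (2). $\square$

**2. The lower estimate (case $n\ge5$).** Theorem 1 applies in particular to $\varphi_1=\varphi$, $\varphi_2=-\varphi$. It then produces a subgradient and a supergradient of one function which are close to each other. The main result says that they need not be any closer than (2) asserts. We write $|\cdot|$ for the Euclidean norm.

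**Theorem 2.** *Let $n\ge5$ and let $\omega$ be a modulus. There exist a compactly supported function $\varphi:\mathbb R^n\to\mathbb R$ with modulus $\omega$, an open ball $D$ and a constant $C\ge1$ such that*
$$|p-q|\ \ge\ C^{-1}\,\omega^*\big(C\max\{|p|,|q|\}\big)\tag{3}$$
*for all $p\in\partial^-\varphi(x)$, $x\in D$, and all $q\in\partial^+\varphi(y)$, $y\in\mathbb R^n$.*

Thus the error in the generalized Euler equation for functions cannot be removed under any continuity assumption weaker than the Lipschitz condition, and its order is known at every scale $R$.

The closest earlier work is that of Tran and Yu [13]. They construct a continuous function on a ball of $\mathbb R^4$ whose subgradients are separated from its supergradients by a smooth function. As in their paper, our example is obtained from a function of two variables. What is new here is the sharp estimate (3), valid for an arbitrary modulus. The proof is given in sections 4 and 5. It does not decide whether (2) is sharp for $\varphi_2=-\varphi_1$ in dimensions 2, 3 and 4.

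**3. Single-valuedness of Hamilton–Jacobi operators.** Let $H$ and $f$ be continuous. A continuous function $u$ is a *viscosity solution* [3, 5] of $H(\nabla u)=f$ if at every point $x$
$$H(p)\ge f(x)\ \text{ for } p\in\partial^-u(x),\qquad H(q)\le f(x)\ \text{ for } q\in\partial^+u(x).$$

Crandall, Ishii and Lions [4, remark 2.5] recorded the following problem. If $u$ solves both $H(\nabla u)=f$ and $H(\nabla u)=g$ in $\mathbb R^n$, must $f=g$? The answer is positive if $H$ is uniformly continuous or $n=1$ (see [4, 8]). By Rademacher's theorem it is also positive if $u$ is Lipschitz. The example in [13] gives a negative answer in a ball of $\mathbb R^4$. The next theorem locates the boundary between these cases.

Let $L:[0,\infty)\to(0,\infty)$ be nondecreasing. Let us say that $H$ has *growth* $L$ if
$$|H(p)-H(q)|\le L(\max\{|p|,|q|\})\,|p-q|\qquad\text{for all }p,q.$$

**Theorem 3.** *Let $n\ge5$ and let $\omega$ be a modulus. The following conditions are equivalent.*

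(i) *Whenever $H$ has growth $L$ and a function $u\in C^\omega$ solves both $H(\nabla u)=f$ and $H(\nabla u)=g$ in an open subset of $\mathbb R^n$, with $f,g$ continuous, one has $f=g$.*

(ii) $\displaystyle\liminf_{R\to\infty}L(CR)\,\omega^*(R)=0$ *for every $C>0$.*

*If* (ii) *fails, there are a bounded $H\in C^\infty(\mathbb R^n)$ with $|\nabla H(p)|\le L(|p|)$, a compactly supported $u\in C^\omega$, an open ball $D$ and a number $\kappa>0$ such that $u$ solves $H(\nabla u)=f$ in all of $\mathbb R^n$ for every continuous $f$ with $0\le f\le\kappa\mathbf 1_D$. The implication* (ii)$\Rightarrow$(i) *holds for every $n$.*

*Proof.* Let (ii) hold, let $u$ have modulus $M\omega$, and fix a closed ball $B_\rho(x)$ in the domain. Apply theorem 1 to $u$ and $-u$ with $MR$ in place of $R$, noting that $(M\omega)^*(MR)=M\omega^*(R)$. For large $R$ we obtain $p\in\partial^-u(x_1)$ and $q\in\partial^+u(x_2)$ with $|p|,|q|\le2MR$ and
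$$f(x_1)-g(x_2)\le H(p)-H(q)\le 3M\rho^{-1}L(2MR)\,\omega^*(R).$$
By (ii), the infimum of $f$ over the ball does not exceed the supremum of $g$ over it. Letting $\rho\to0$ gives $f(x)\le g(x)$. The opposite inequality follows by symmetry.

Now let (ii) fail. Since $L\ge L(0)>0$, there are $C_0,\kappa_0>0$ such that $L(C_0R)\,\omega^*(R)\ge\kappa_0$ for all $R\ge0$. Take $\varphi$, $D$, $C$ from theorem 2 and put $u=C\max\{1,4C_0\}\,\varphi$. Let $P$ be the union of the sets $\partial^-u(x)$, $x\in D$, and let $Q$ be the union of the sets $\partial^+u(y)$, $y\in\mathbb R^n$. For $p\in P$, $q\in Q$ and $t=\max\{|p|,|q|\}$, inequality (3) gives
$$|p-q|\ge\omega^*\big(t/(4C_0)\big)\ge\kappa_0/L(t/4).$$

Let $P_m,Q_m$, $m\ge0$, be the parts of $P,Q$ in the ball $|p|\le2^{m+1}$. The distance between them is at least $d_m=\kappa_0/L(2^{m-1})$. Mollify the indicator of the $d_m/2$-neighborhood of $P_m$ at scale $d_m/3$. This gives a smooth function $\psi_m$ with values in $[0,1]$, equal to 1 on $P_m$ and to 0 on $Q_m$, with $|\nabla\psi_m|\le \mathrm{const}\cdot L(2^{m-1})$.

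Take a smooth partition of unity $\{\chi_m\}$ with $\sum|\nabla\chi_m|$ bounded, where $\chi_0$ is supported in $|p|\le2$ and $\chi_m$, $m\ge1$, is supported in $2^{m-1}\le|p|\le2^{m+1}$. Put $H=\kappa\sum\chi_m\psi_m$. Then $|\nabla H(p)|\le L(|p|)$ if $\kappa$ is small enough, so $H$ has growth $L$. Moreover $0\le H\le\kappa$, $H=\kappa$ on $P$ and $H=0$ on $Q$. Hence both viscosity inequalities hold whenever $0\le f\le\kappa\mathbf 1_D$. $\square$

The first corollary shows that neither Lipschitz continuity of $H$ nor that of $u$ can be relaxed at all.

**Corollary 3.1.** *Let $n\ge5$. For every unbounded $L$ there is a modulus $\omega$ for which the example in theorem 3 exists. For every modulus $\omega$ there is an $L$ for which it exists.*

*Proof.* For the second assertion take $L=1/\omega^*$. For the first, choose positive numbers $T_m\uparrow\infty$ with $L(T_m)\ge2^m$ and put
$$r_m=2^{-m-1}/T_{m+1},\qquad \omega(r)=\sum_{m\ge1}2^{-m}\min\{r/r_m,1\}.$$
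This is a modulus. If $T_m\le R\le T_{m+1}$, then $\omega^*(R)\ge\omega(r_m)-Rr_m\ge2^{-m-1}$. Hence $L(R)\,\omega^*(R)\ge1/2$, and (ii) fails. $\square$

For power functions theorem 3 gives the critical exponent and also settles the critical case.

**Corollary 3.2.** *Let $n\ge5$, $L(R)=(1+R)^\beta$ with $\beta\ge0$, and $0<\alpha<1$. Condition* (i) *holds for Hölder solutions of exponent $\alpha$ if and only if $\alpha>\beta/(1+\beta)$.*

**4. The steepening construction.** The example is built by successive corrugations, in the spirit of convex integration. Each step makes a function $w$ of two variables steeper everywhere except on certain "ridges" and "valleys". An auxiliary mapping $V$ records which of the two a point belongs to. For sharpness it is essential that the constants do not depend on the factor by which the slope increases.

In this section $R,\lambda,R',\lambda'$ are integer powers of 2, negative exponents being allowed. A *cell* is a closed square of the lattice $\lambda\mathbb Z^2$. An *$(R,\lambda)$-frame* consists of Lipschitz mappings
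$$w:\mathbb R^2\to\mathbb R,\qquad V=(V^1,V^2,V^3):\mathbb R^2\to\mathbb R^3$$
and a *direction* $d\in\{\pm e_1,\pm e_2\}$ for each cell, such that almost everywhere in the cell
$$\partial_d w\ge R,\qquad |\partial_i w|\le16R,\qquad|\partial_iV^m|\le R/16\qquad(i=1,2;\ m=1,2,3).\tag{4}$$
By continuity, $w$ increases at rate at least $R$ along every segment of direction $d$ in the closed cell, including segments on its sides.

The side of a cell on which $\langle d,\cdot\rangle$ is least is called its *bottom*, and the opposite side is its *top*. Let $E^-$ be the set of points which lie on the bottom of every cell containing them. Define $E^+$ in the same way with tops. Both sets are unions of open edges and vertices of the lattice.

**Proposition 1.** *Let $z\in E^-$ and let $w$ strictly decrease along a segment which starts at $z$ and is parallel to an axis. Then an initial part of this segment lies in $E^-$. The same holds for $E^+$ if $w$ strictly increases.*

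*Proof.* Let $e$ be the direction of the segment. Take an initial part $I$ so short that every cell meeting $I\setminus\{z\}$ contains $I$. Consider such a cell, with direction $d$. We have $d\ne e$, since $w$ decreases along $I$. We have $d\neq-e$, since $z$ is on the bottom of the cell. Hence $d\perp e$, and $I$ lies on the bottom. The case of $E^+$ is symmetric. $\square$

For a power of two $\delta\le1$, let $A^+(\delta)$ be the set of points of $\mathbb R^3$ which have at least two coordinates in $(\delta/64)\mathbb Z$, and put
$$A^-(\delta)=A^+(\delta)+\big(\tfrac13,\tfrac13,\tfrac13\big).$$
These are interlaced networks of lines, of the kind familiar from dimension theory. They are closed, and they increase as $\delta$ decreases. Any two pairs of indices from $\{1,2,3\}$ intersect, and the distance from $1/3$ to $2^{-m}\mathbb Z$ equals $2^{-m}/3$ for $m\ge0$. Therefore
$$\operatorname{dist}\big(A^+(\delta),A^-(\delta)\big)\ge\delta/192 .\tag{5}$$

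**Proposition 2.** *Let an $(R,\lambda)$-frame $(w,V)$ be given, and let*
$$R'\ge8R,\qquad \delta':=R'\lambda'\le\min\{1,\,2^{-10}R\lambda\}.$$
*Then there is an $(R',\lambda')$-frame $(w',V')$, with sets $E'^{\pm}$, which has the following properties.*

(a) $|w'-w|\le72\delta'$ *and* $|V'^m-V^m|\le\delta'$ *for each $m$.*

(b) $E^\pm\subset E'^\pm$, *and $(w',V')=(w,V)$ on $E^+\cup E^-$.*

(c) *If $z\in E'^-\setminus E^-$, then $V'(z)\in A^-(\delta')$. Moreover, a segment contained in $E'^-$ starts at $z$, and along it all the functions $w'+\langle s,V'\rangle$, $s\in[-1,1]^3$, decrease at rate at least $R/4$. The same holds with $+$ in place of $-$ and increase in place of decrease.*

*Proof.* Put $\ell=2^{10}\delta'/R$. This is a power of two, and $2^{13}\lambda'\le\ell\le\lambda$. Cut the cells into squares of side $\ell$, called *blocks*, which inherit their directions. Using blocks instead of cells does not change $E^\pm$. A block is *vertical* if its direction is $\pm e_2$ and *horizontal* otherwise.

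*Step 1. The function $w'$.* Let $\tau$ be the continuous $\ell$-periodic function which equals $2R't$ for $|t|\le16\lambda'$ and is affine on $[16\lambda',\ell-16\lambda']$. Then $|\tau|\le32\delta'=R\ell/32$, and the slope of $\tau$ on the latter interval lies in $[-R/8,0]$. Put also
$$\zeta(t)=8R'\operatorname{dist}(t,2\lambda'\mathbb Z),\qquad \gamma(t)=\min\Big\{1,\frac{\operatorname{dist}(t,\ell\mathbb Z)}{16\lambda'}\Big\}.$$
Thus $0\le\zeta\le8\delta'$ and $|\zeta(t)\gamma'(t')|\le R'/2$.

Fix a row of blocks. Let $Y^\pm$ be the projection to the first axis of the union of its blocks with direction $\pm e_2$. Blocks with directions $e_2$ and $-e_2$ cannot share a vertical side, since $w$ would both increase and decrease along it. So $Y^+$ and $Y^-$ are at least $\ell$ apart. The function
$$\chi(t)=\big(1-2\operatorname{dist}(t,Y^+)/\ell\big)_+-\big(1-2\operatorname{dist}(t,Y^-)/\ell\big)_+$$
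equals $\pm1$ on $Y^\pm$ and satisfies $|\chi|\le1$, $|\chi'|\le2/\ell$. (The distance to an empty set is infinite.)

In this row put
$$h_1(z)=\begin{cases}\chi(z_1)\tau(z_2)+\zeta(z_1)\gamma(z_2)&\text{in vertical blocks},\\ \chi(z_1)\tau(z_2)&\text{in horizontal blocks}.\end{cases}$$
The product $\zeta\gamma$ vanishes on the boundaries of blocks, and $\chi\tau$ vanishes between rows. Hence $h_1$ is continuous on the plane. Define $h_2$ in the same way with the two coordinates interchanged, and put $w'=w+h_1+h_2$. Then $|w'-w|\le(32+32+8)\delta'=72\delta'$.

Let $z\in E^\pm$. This point is on the boundary of a block, so $\zeta\gamma$ vanishes there. If $z_2\in\ell\mathbb Z$, then $\tau(z_2)=0$. Otherwise $z$ is interior to a vertical side, and both adjacent blocks must be horizontal, so $\chi(z_1)=0$. Thus $h_1(z)=0$, and likewise $h_2(z)=0$.

*Step 2. The new directions.* Consider a block with direction $\sigma e_2$, $\sigma=\pm1$; horizontal blocks are treated symmetrically. In this block
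$$w'(z)=w(z)+\sigma\tau(z_2)+\zeta(z_1)\gamma(z_2)+\tilde\chi(z_2)\tau(z_1),$$
where $\tilde\chi$ is the analogue of $\chi$ for the column. We have $|\tilde\chi|\le1$ and $|\tilde\chi'\tau|\le R/16$. Since $16R\le2R'$, both partial derivatives of $w'$ are at most $12R'$ in absolute value.

The part of the block where $\operatorname{dist}(z_2,\ell\mathbb Z)\le16\lambda'$ is called its *collar*. The closure of the remaining part is its *core*. In the collar,
$$\sigma\partial_2w'\ge R+2R'-R'/2-R/16\ge R'.$$
Give the $\lambda'$-cells of the collar the direction $\sigma e_2$ of the block.

In the core $\gamma=1$, and therefore
$$\sigma\partial_2w'\ge R-R/8-R/16\ge\tfrac34R,\qquad|\partial_1w'-\zeta'(z_1)|\le16R+2R'\le4R'.\tag{6}$$
As $|\zeta'|=8R'$, we may give each $\lambda'$-cell of the core the direction $(\operatorname{sign}\zeta')\,e_1$. The conditions (4) on $w'$ now hold with $R'$ in place of $R$.

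The lines $z_1=m\lambda'$, $m\in\mathbb Z$, meet the core in closed segments, among which are its two lateral sides. Call these segments *valleys* for even $m$ and *ridges* for odd $m$. The bottom of each core cell lies in a valley, and its top lies in a ridge.

A point of $E^\pm$ belongs only to collar cells, and it lies on their tops or bottoms respectively. Hence $E^\pm\subset E'^\pm$.

Let $z\in E'^-\setminus E^-$. Some block, with direction $d$, contains $z$ together with a segment $I$ going from $z$ in the direction $-d$. After shortening $I$, we can find a $\lambda'$-cell of this block which contains $I$. The point $z$ is on the bottom of this cell, so the cell cannot have direction $d$. It is therefore a core cell, its bottom is parallel to $d$, and $I$ lies in a valley.

By (6), $w'$ decreases along $I$ at rate at least $3R/4$. By proposition 1, applied to $w'$ and the new directions, we may assume that $I\subset E'^-$. (Its proof does not involve $V$.) In the same way, a point of $E'^+\setminus E^+$ is the start of a segment in $E'^+$ which lies in a ridge and along which $w'$ increases at rate at least $3R/4$.

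*Step 3. The mapping $V'$.* First note that distinct ridges and valleys are disjoint. For parallel segments this is clear. A common point of a vertical and a horizontal segment would be interior both to a vertical and to a horizontal block, which is impossible.

These segments contain no vertex of a block and no point of $E^\pm$, so they also miss the closure of $E^+\cup E^-$. That closure and all the segments are unions of closed edges and vertices of the lattice $\lambda'\mathbb Z^2$. Hence they are at distance at least $\lambda'$ from one another.

Put $c=\delta'/64$ and $\eta=16c/R$. Let $J$ be a ridge or a valley. Put $\Lambda=c\mathbb Z$ in the first case and $\Lambda=\frac13+c\mathbb Z$ in the second. Parametrize the line containing $J$ by arc length $t$, and let $a^m_j$ be a point of $\Lambda$ nearest to the value of $V^m$ at $t=j\eta$. By (4), $V^m$ varies by at most $c$ on an interval of length $\eta$. Hence $|a^m_{j+1}-a^m_j|\le2c$.

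Define a path $\Gamma$ in $\mathbb R^3$ as follows. Divide $[j\eta,(j+1)\eta]$ into three equal parts. On the $m$-th part the coordinate $\Gamma^m$ moves linearly from $a^m_j$ to $a^m_{j+1}$, and the other two coordinates stay fixed. At every moment two coordinates belong to $\Lambda$. So $\Gamma$ runs in $A^+(\delta')$ for a ridge and in $A^-(\delta')$ for a valley. Along the line,
$$|\Gamma^m-V^m|\le\tfrac32c,\qquad \sum_{m}\Big|\frac{d\Gamma^m}{dt}\Big|\le\frac{6c}{\eta}=\tfrac38R.\tag{7}$$

Put $g=\Gamma-V$ on each $J$, and $g=0$ on $E^+\cup E^-$. We estimate the Lipschitz constant of $g^m$ for the distance $|\Delta z_1|+|\Delta z_2|$. Along one segment it is at most
$$\tfrac38R+\tfrac1{16}R\le\tfrac7{128}R'.$$
Between different segments, or between a segment and $E^+\cup E^-$, it is at most $3c/\lambda'=6R'/128$.

By McShane's theorem [11] and truncation, $g^m$ extends to the plane with Lipschitz constant $7R'/128$ and with $|g^m|\le3c/2$. Put $V'=V+g$. Then
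$$|\partial_iV'^m|\le R/16+7R'/128\le R'/16 .$$
So $(w',V')$ is a frame, and (a) and (b) hold.

On the segments found in step 2 we have $V'=\Gamma$. By (7), the functions $w'+\langle s,V'\rangle$ decrease or increase along them at rate at least $3R/4-3R/8\ge R/4$. This proves (c). $\square$

**5. Proof of theorem 2.** *The parameters.* Take a power of two $\delta_0\le\min\{1,\omega^*(1)\}$. Given $\delta_k$, define $R_k$ and $\delta_{k+1}$ as follows:

- $R_k$ is the largest power of two with $\omega^*(R_k)\ge\delta_k$;
- $\delta_{k+1}$ is the largest power of two not exceeding $\min\{2^{-10}\delta_k,\ \omega^*(8R_k)\}$.

Then $R_0\ge1$ and $R_{k+1}\ge8R_k$. Since $\delta_k>\omega^*(2R_k)\ge\omega^*(8R_k)$, we also have
$$2^{-11}\omega^*(8R_k)\le\delta_{k+1}\le\omega^*(R_{k+1}).\tag{8}$$

Put $\lambda_k=\delta_k/R_k$. Start with $w_0(z)=R_0z_2$, $V_0=0$ and the direction $e_2$ in every cell, so that $E_0^\pm=\emptyset$. Proposition 2 gives $(R_k,\lambda_k)$-frames $(w_k,V_k)$ with increasing sets $E^\pm_k$. On $\mathbb R^2\times(-1,1)^3$ put
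$$u_k(z,s)=w_k(z)+\langle s,V_k(z)\rangle .$$
By (a), these functions converge uniformly to a function $u$, and $|u-u_k|\le76\delta_{k+1}$.

*The modulus of $u$.* By (a), $|V_k^m|\le1$. Together with (4) this shows that $u_k$ has Lipschitz constant at most $40R_k$. Given $R\ge0$, take the largest $k$ with $R_k\le R+R_0$. Then $R_{k+1}>R$, and (8) gives $\delta_{k+1}\le\omega^*(R)$. For points $a,b$ at distance $r$ it follows that
$$|u(a)-u(b)|\le40(R+R_0)r+152\,\omega^*(R).$$
Taking the infimum over $R$ and using (1), we get $|u(a)-u(b)|\le152\,(R_0r+\omega(r))$. Hence $u\in C^\omega$ on bounded sets.

*The semidifferentials of $u$.* We claim that for every $j\ge0$
$$(p,v)\in\partial^\pm u(z,s),\quad|p|<R_j/4\quad\Longrightarrow\quad z\in\operatorname{cl}E^\pm_j,\quad v\in A^\pm(\delta_j).\tag{9}$$
Here $p\in\mathbb R^2$ and $v\in\mathbb R^3$. We consider the lower sign; the other case is symmetric.

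First let $(p,v)\in\partial^-u_k(z,s)$, where $k\ge j$ and $|p|<R_j/4$. Since $u_k$ is affine in $s$, we have $v=V_k(z)$. If $u_k(\cdot,s)$ decreases at some rate along a segment starting at $z$, then $|p|$ is at least that rate.

Suppose that $z\notin E_k^-$. Then some cell contains a segment going from $z$ against the direction of the cell. By (4), $u_k(\cdot,s)$ decreases along it at rate at least $R_k-3R_k/16$. This contradicts the bound on $|p|$, so $z\in E^-_k$.

Let $i\ge1$ be the first index with $z\in E_i^-$. By (c), $V_i(z)\in A^-(\delta_i)$, and $u_i(\cdot,s)$ decreases at rate at least $R_{i-1}/4$ along a segment in $E^-_i$ starting at $z$. By (b), the later steps change neither $w_i$ nor $V_i$ on this segment. Hence $|p|\ge R_{i-1}/4$, which forces $i\le j$. Consequently $z\in E^-_j$ and $v=V_i(z)\in A^-(\delta_j)$.

Now let $(p,v)\in\partial^-u(z,s)$ with $|p|<R_j/4$. There is a $C^1$ function $\psi$ with gradient $(p,v)$ at $(z,s)$ such that $u-\psi$ has a strict local minimum at this point (see [3]). By uniform convergence, the functions $u_k-\psi$ have local minima at points tending to $(z,s)$. The gradients of $\psi$ at these points are subgradients of $u_k$, and they tend to $(p,v)$. Applying what has just been proved and passing to the limit, we obtain (9).

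Take a subgradient $(p,v)$ and a supergradient $(q,v')$ of $u$ at arbitrary points, and put $t=\max\{|p|,|q|\}$. Let $j$ be the least index with $t<R_j/4$. Since $E_0^\pm=\emptyset$, (9) shows that $j\ge1$, so $R_{j-1}\le4t$. By (9), (5) and (8),
$$|v-v'|\ge\delta_j/192\ge2^{-19}\omega^*(8R_{j-1})\ge2^{-19}\omega^*(32t).\tag{10}$$

*Passage to $\mathbb R^n$.* Regard $u$ as a function on the cube $G=(-1,1)^n$ which does not depend on the last $n-5$ variables. Its subgradients and supergradients only acquire zero components. Choose $\theta\in C^\infty(\mathbb R^n)$ with compact support such that $\theta<u$ on $\frac14G$ and $\theta>u$ on $G\setminus\frac12G$. Put
$$\varphi=\max\{u,\theta\}\ \text{ on }G,\qquad \varphi=\theta\ \text{ outside }G.$$
Then $\varphi$ has compact support and belongs to $C^\omega$.

Choose $j$ so large that $R_j/4\ge\max|\nabla\theta|+\omega^*(0)$. Let $D\subset\frac14G$ be an open ball whose projection to the $z$-plane lies in the interior of a $\lambda_j$-cell. This projection misses $\operatorname{cl}E^-_j$, and $\varphi=u$ on $D$. By (9), every $p\in\partial^-\varphi(x)$, $x\in D$, satisfies $|p|\ge R_j/4$.

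Fix such a $p$ and let $q\in\partial^+\varphi(y)$. If $\varphi(y)>\theta(y)$, then $q\in\partial^+u(y)$, and (10) applies. If $\varphi(y)=\theta(y)$, then $q=\nabla\theta(y)$ because $\varphi\ge\theta$, and hence $|p-q|\ge\omega^*(0)$. In both cases
$$|p-q|\ge2^{-19}\omega^*\big(32\max\{|p|,|q|\}\big).$$
Finally, divide $\varphi$ by a constant $M\ge1$ for which the quotient has modulus $\omega$. Then (3) holds with $C=2^{19}M$. $\square$
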